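# High Dimensional Semiparametric Moment Restriction Models: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong, Gao and Linton state that the sieve GMM estimator is consistent and asymptotically normal when the numbers $p$ of Euclidean parameters, $k$ of sieve terms and $q$ of moments all diverge. Both theorems, exactly as stated in their working paper, follow from one use of the Cauchy–Schwarz inequality, because their density, separation and Lipschitz assumptions cannot hold together. If separation is weakened to uniqueness of the solution, the normality theorem is false.

We then give a short proof of the same limit law, for the same estimator, under modified assumptions that can be met. The main ones are a Lipschitz first derivative, quantitative identification on the sieve, negligible approximation errors, a nondegenerate variance with a Lindeberg condition, and a growth condition that reads $q^3/n\to0$ in well conditioned models. The proof uses no Hessian. An example shows that the growth condition cannot be relaxed to $q^3=O(n)$.

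*Key words:* Generalized method of moments, high dimensional models, identification, sieve method

*JEL classification:* C13, C14, C30

## 1 Introduction and examples

This paper concerns models in which a long Euclidean parameter and an unknown function are estimated together from a growing number of moments. The fixed dimensional theory of the generalized method of moments (GMM) is due to Hansen [9]. Chen and Pouzo [6] establish normality of plug-in sieve estimators in conditional moment models with a Euclidean parameter of fixed length. Kuchibhotla [10] and Gauss and Nagler [8] treat smooth estimating equations of growing dimension.

Dong, Gao and Linton [7], hereafter DGL, study the model
$$\mathbb E[m(V,\alpha^\intercal X,g(Z))]=0,\tag{1.1}$$
where $m$ is a known function with values in $\mathbb R^q$, the vector $\alpha\in\mathbb R^p$ and the function $g$ are unknown, and $p,q\to\infty$. Their main result is the asymptotic normality of the sieve GMM estimator [7, Theorem 3.2], which rests on its consistency [7, Theorem 3.1]. The proof approximates the score and the Hessian of the criterion block by block. We refer throughout to the version [7] and make no claim about its later revisions.

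We establish three things.

1. The two theorems, with exactly their stated hypotheses, have a proof of a few lines. It shows that they are true vacuously: no model satisfies the hypotheses (Theorem 3.1).
2. The obvious repair fails. Keeping uniqueness of the solution and every other hypothesis, but deleting the impossible separation inequality, makes the normality theorem false (Proposition 4.1).
3. Under Assumptions 3.1–3.5 below, which are satisfiable, the limit law of DGL holds and has a short direct proof (Theorems 3.2 and 3.3).

The third result is a corrected theorem. Its assumptions do not follow from the remaining hypotheses of DGL, and by the second result no sufficient set of assumptions could.

Two examples will be used.

**Example 1.1** (Partially linear model with instruments). Let $m(V,u,w)=(Y-u-w)W$, where $W$ is a $q$-vector of instruments. This is Example 1.2 of DGL.

**Example 1.2** (A model with curvature). Let $Y,Y^*,X,Z$ be independent. Take $Y$ and $Y^*$ standard normal, $X$ uniform on $\{-1,1\}^p$, and $Z$ uniform on $[0,1]$. Let $\Phi_k(z)$ list the first $k$ functions of the orthonormal cosine basis of $L^2[0,1]$, starting with the constant. Put $p=\lfloor\sqrt k\rfloor$, $q=p+k+1$, $\psi(w)=\sqrt{1+w^2}-1$ and
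$$m(V,u,w)=\begin{pmatrix}(Y-u)X+\sqrt k\,\psi(w)e_1\\ (Y-w)\Phi_k(Z)\\ Y^*+\sqrt k\,\psi(w)\end{pmatrix},$$
where $e_1$ is the first coordinate vector. Then (1.1) holds with $\alpha=0$ and $g=0$. One may read $X$ from the binary digits of a uniform variable $U$, so that $V=(Y,Y^*,U,Z)$ has fixed dimension.

Our strategy is to work only with the sample Jacobian, in operator norm. A uniform bound on it transfers identification from the population to the sample and gives the convergence rate at once. The first order condition then says that the fitted moment vector is nearly orthogonal to the columns of the population Jacobian. One orthogonal projection yields the linear representation.

These ingredients have precedents. Expanding only the moments in the first order condition is the classical GMM argument; see Newey and McFadden [12, Section 3]. Nets are used for uniform convergence of derivatives by Mei, Bai and Montanari [11], and Kuchibhotla [10] advocates pathwise remainder bounds. Loss of separation in infinite dimensions is familiar from ill-posed problems (Chen and Pouzo [5]), and our identification constant is an analogue of the reciprocal of the sieve measure of ill-posedness in Blundell, Chen and Kristensen [3]. Example 1.2 is in the spirit of the critical dimension examples of Andresen and Spokoiny [2] and Andresen [1]; the latter finds a cubic threshold for profile likelihood.

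Section 2 defines the estimator, Section 3 states the limit theory, Section 4 treats sharpness, and Section 5 concludes. Appendix A contains two lemmas and Appendix B the remaining proofs.

We write $\|\cdot\|$ for the Euclidean norm of a vector, the operator norm of a matrix and the Hilbert norm of a function, and $\|\cdot\|_F$ for the Frobenius norm. The sample average is $\mathbb P_n$, and "w.p.a.1" means with probability approaching one. The model may change with $n$.

## 2 Estimation procedure

Let $\pi$ be a density on the Euclidean set $\mathbb Z$ in which $Z$ takes values, and let $\{\varphi_j\}_{j\ge0}$ be an orthonormal basis of $L^2(\mathbb Z,\pi)$. The parameter space is $\Theta=\mathbb R^p\times L^2(\mathbb Z,\pi)$, with $\|(\mathbf a,f)\|^2=\|\mathbf a\|^2+\|f\|^2$. Write $\Phi_k=(\varphi_0,\dots,\varphi_{k-1})^\intercal$ and $g=\beta^\intercal\Phi_k+\gamma_k$, where $\gamma_k$ is orthogonal to the entries of $\Phi_k$. Put $d=p+k$, $\theta_0=(\alpha,\beta)\in\mathbb R^d$ and
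$$\Theta_n=\{\theta=(\mathbf a,\mathbf b):\|\mathbf a\|\le B_{1n},\ \|\mathbf b\|\le B_{2n}\},\qquad F=\begin{pmatrix}X&0\\0&\Phi_k(Z)\end{pmatrix}_{d\times2}.$$

For $t=(u,w)^\intercal$, abbreviate $m(V,u,w)$ to $m(t)$, and let $D(t)$ be its $q\times2$ derivative in $t$. The sample moments and their Jacobian are
$$\widehat M(\theta)=\mathbb P_n\,m(F^\intercal\theta),\qquad \widehat J(\theta)=\mathbb P_n\,D(F^\intercal\theta)F^\intercal .$$
Their expectations are denoted by $M(\theta)$ and $J(\theta)$. The estimator is any measurable minimizer
$$\widehat\theta=(\widehat\alpha,\widehat\beta)\in\operatorname*{argmin}_{\theta\in\Theta_n}\|\widehat M(\theta)\|^2,\qquad \widehat g=\widehat\beta^\intercal\Phi_k.$$
DGL divide the criterion by $q$, which does not change the minimizers. By orthogonality,
$$\|(\widehat\alpha-\alpha,\widehat g-g)\|^2=\|\widehat\theta-\theta_0\|^2+\|\gamma_k\|^2.\tag{2.1}$$

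## 3 Asymptotic theory

Let $t_0=(\alpha^\intercal X,g(Z))^\intercal$ and define
$$m_0=m(t_0),\qquad \Xi_n=\mathbb E[m_0m_0^\intercal],\qquad G=\mathbb E[D(t_0)F^\intercal].$$
Thus $G$ is the matrix $\Psi_n^\intercal$ of DGL. Let $\mathscr L$ be an $r\times p$ matrix and $\mathscr F$ an $\mathbb R^s$-valued functional with Fréchet derivative $\mathscr F'(g)$, where $r$ and $s$ are fixed. Set
$$\Gamma_n=\begin{pmatrix}\mathscr L&0\\0&\mathscr F'(g)\Phi_k^\intercal\end{pmatrix},\qquad \Sigma_n^2=\Gamma_n(G^\intercal G)^{-1}G^\intercal\Xi_nG(G^\intercal G)^{-1}\Gamma_n^\intercal,$$
with $\Sigma_n$ the symmetric square root. The limit law in question is
$$\sqrt n\,\Sigma_n^{-1}\begin{pmatrix}\mathscr L\widehat\alpha-\mathscr L\alpha\\ \mathscr F(\widehat g)-\mathscr F(g)\end{pmatrix}\xrightarrow{d}N(0,I_{r+s}).\tag{3.1}$$

### 3.1 The theorems under the original assumptions

Both theorems of DGL assume the following, which are their Assumptions 3.1(b), 3.2 and 3.3.

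**(D1)** $Z$ has a density $f_Z\le C\pi$.

**(D2)** The solution $(\alpha,g)$ of (1.1) is unique in $\Theta$, and for every $\delta>0$ there is $\epsilon>0$ with
$$\inf_{(\mathbf a,f)\in\Theta,\ \|(\mathbf a-\alpha,f-g)\|\ge\delta}\ q^{-1}\|\mathbb E\,m(V,\mathbf a^\intercal X,f(Z))\|^2>\epsilon.\tag{3.2}$$

**(D3)** There is $A_0=A_0(V,X,Z)$ with $\mathbb EA_0^2$ bounded in $n$ such that, for every realization and every pair of points in $\Theta$,
$$q^{-1/2}\|m(V,\mathbf a_1^\intercal X,f_1(Z))-m(V,\mathbf a_2^\intercal X,f_2(Z))\|\le A_0\big[\|\mathbf a_1-\mathbf a_2\|+|f_1(Z)-f_2(Z)|\big].$$

We collect the other hypotheses of the two theorems for use in Section 4.

**(D4)** The sample is i.i.d., $q\ge d$ and $\theta_0\in\Theta_n$. The radii diverge, with $B_{1n}^2+B_{2n}^2=o(n)$. The function $m$ is three times differentiable in $t$, the matrix $G^\intercal G$ is invertible, $(p^2+k^2)(n^{-1}+\|\gamma_k\|^2)\to0$, and
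$$\sqrt n\,\Sigma_n^{-1}\begin{pmatrix}0\\ \mathscr F'(g)\gamma_k\end{pmatrix}\to0.\tag{3.3}$$

**(D5)** At $t_0$, the mean squared norms of $m$, $\partial_um$ and $\partial_wm$ are $O(q)$. The mean squared Frobenius norms of $X$, $\partial_um\otimes X$ and $\partial_u^2m\otimes XX^\intercal$ are $O(p)$, $O(pq)$ and $O(p^2q)$. The derivative $\partial_um$ satisfies the inequality in (D3) with a square integrable envelope $A_1$ such that $\mathbb E[A_1^2\|X\|^2]=O(p)$. The same conditions hold with $(w,\Phi_k(Z),k)$ in place of $(u,X,p)$.

**Theorem 3.1** (The original statements). *Suppose that (1.1), (D1) and (D3) hold.*

*(i) For every $n$ and every $\delta>0$, the infimum in (3.2) is zero. Hence no model satisfies (D1)–(D3), and Theorems 3.1 and 3.2 of [7] hold as stated, vacuously.*

*(ii) Suppose that $\Theta_n$ contains the closed unit ball about $\theta_0$, and let $\delta\le1$. If the infimum is restricted to pairs $(\mathbf a,\mathbf b^\intercal\Phi_k)$ with $(\mathbf a,\mathbf b)\in\Theta_n$, it is at most $2\,\mathbb E[A_0^2]\,(\delta^2/p+C\|\gamma_k\|^2)$.*

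The proof is in Appendix B. By (i), it does not help to let $\epsilon$ depend on $n$. By (ii), it does not help to restrict (3.2) to the sieve with $\epsilon$ fixed, since $p\to\infty$ and $\|\gamma_k\|\to0$. We therefore measure identification on the sieve and let its strength enter the growth conditions.

### 3.2 Consistency

From here on, (D1)–(D5) are not assumed.

**Assumption 3.1.** *(a) For each $n$ the sample is i.i.d., (1.1) holds and $q\ge d$. (b) $B_{1n}^2+B_{2n}^2\le n$, and $\Theta_n$ contains the closed unit ball about $\theta_0$. (c) $\mathbb E\|m_0\|^2=O(q)$.*

**Assumption 3.2.** *The function $m$ is differentiable in $t$, and there is a measurable $A=A(V,X,Z)\ge0$ such that, for all $t,t'\in\mathbb R^2$,*
$$\|D(t)\|\le\sqrt q\,A,\qquad \|D(t)-D(t')\|\le\sqrt q\,A^2\|t-t'\|.$$
*With $\widehat Q=\mathbb P_nA^2FF^\intercal$,*
$$\kappa_n:=\max\{1,\mathbb E\|\widehat Q\|\}<\infty,\qquad \tau_n^2:=\mathbb E[A^2\gamma_k(Z)^2]=O(1).$$

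**Assumption 3.3.** *There is $\sigma_n\in(0,1]$ such that $\|M(\theta)-M(\theta_0)\|\ge\sigma_n\|\theta-\theta_0\|$ for all $\theta\in\Theta_n$.*

A variance calculation gives the primitive bound
$$\mathbb E\|\widehat Q\|\le\|\mathbb E[A^2FF^\intercal]\|+\Big(n^{-1}\mathbb E\big[A^4(\|X\|^4+\|\Phi_k(Z)\|^4)\big]\Big)^{1/2}.\tag{3.4}$$
By compactness, Assumption 3.3 holds for some $\sigma_n>0$ whenever $J(\theta_0)$ has full column rank and $M(\theta)\ne M(\theta_0)$ elsewhere in $\Theta_n$. We call the model *well conditioned* if $\kappa_n$ and $1/\sigma_n$ are bounded.

In Example 1.1, take $A^2=2\|W\|^2/q$, and let $\sigma_n$ be the smaller of one and the least singular value of $G$, provided the latter is positive. By (3.4), $\kappa_n$ is bounded if the coordinates of $W$, $X$ and $\Phi_k$ are uniformly bounded, $\|\mathbb EFF^\intercal\|=O(1)$ and $d^2=O(n)$.

**Theorem 3.2** (Consistency). *Let Assumptions 3.1–3.3 hold, and suppose that $q^2\kappa_n\log n=o(n\sigma_n^2)$. Then*
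$$\|(\widehat\alpha-\alpha,\widehat g-g)\|=O_P(\rho_n),\qquad \rho_n:=\frac{\sqrt{q/n}+\|M(\theta_0)\|}{\sigma_n}+\|\gamma_k\|.$$
*In particular, the estimator is consistent if also $\|M(\theta_0)\|=o(\sigma_n)$ and $\|\gamma_k\|\to0$.*

The proof is in Appendix B. The term $M(\theta_0)$ is the truncation bias of the moments, and $\|M(\theta_0)\|\le\sqrt q\,\tau_n$.

### 3.3 Limit distributions of the estimator

**Assumption 3.4.** *(a) $q^3\kappa_n^2=o(n\sigma_n^4)$. (b) $q^2\kappa_n\tau_n^2=o(\sigma_n^2)$ and $\sqrt n\,\|M(\theta_0)\|\to0$. (c) $\Gamma_n$ has rank $r+s$, and the eigenvalues of $\Xi_n$ are bounded away from zero.*

The proof below shows that $G^\intercal G$ and $\Sigma_n$ are then invertible for large $n$. Define
$$\Lambda_n=\Sigma_n^{-1}\Gamma_n(G^\intercal G)^{-1}G^\intercal,\qquad \mathscr R(f)=\mathscr F(f)-\mathscr F(g)-\mathscr F'(g)(f-g).$$

**Assumption 3.5.** *(a) For every $\varepsilon>0$, $\mathbb E\big[\|\Lambda_nm_0\|^2\,1\{\|\Lambda_nm_0\|>\varepsilon\sqrt n\}\big]\to0$. (b) The undersmoothing condition (3.3) holds. (c) For every $K>0$,*
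$$\sqrt n\sup_{\|f-g\|\le K\rho_n}\left\|\Sigma_n^{-1}\begin{pmatrix}0\\ \mathscr R(f)\end{pmatrix}\right\|\to0.$$

Part (a) is the Lindeberg condition. Given Assumption 3.4, it holds if the coordinates of $m_0$ have uniformly bounded fourth moments, because then $\mathbb E\|\Lambda_nm_0\|^4=O(q^2)=o(n)$. Part (c) is automatic for linear functionals.

**Theorem 3.3** (Normality). *Under Assumptions 3.1–3.5, the limit law (3.1) holds.*

The proof is in Appendix B. The estimator and the covariance matrix are those of DGL. The moment function needs only one Lipschitz derivative, and $\sigma_n$ may tend to zero.

## 4 Sharpness of the growth condition

In a well conditioned model, Assumption 3.4(a) reads $q^3=o(n)$, whereas DGL require only $p^2+k^2=o(n)$. The next result shows that the stronger condition is not an artifact of our proof.

**Proposition 4.1.** *In Example 1.2, let $k\to\infty$ with $k^3/n\to c\in[0,\infty)$. Take $B_{1n}=B_{2n}=\log n$, $\mathscr L\mathbf a=a_1$ and $\mathscr F(f)=\int_0^1f$.*

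*(i) For large $n$, the solution of (1.1) is unique in $\Theta$, the matrices $G^\intercal G$, $\Xi_n$ and $\Sigma_n$ are identity matrices, and (D1) and (D3)–(D5) hold.*

*(ii) For large $n$, Assumptions 3.1–3.5 hold with $\sigma_n=2^{-1/2}$, $\kappa_n=O(1)$ and $\tau_n=0$, except that Assumption 3.4(a) fails when $c>0$.*

*(iii) $\sqrt n(\widehat\alpha_1-\alpha_1)\xrightarrow{d}N(\sqrt c/2,\,1)$.*

The proof is in Appendix B. With $c=0$, this is a nonlinear model with $p,k,q\to\infty$ that is covered by Theorem 3.3. With $c>0$, the law (3.1) fails although $q^3=O(n)$ and every hypothesis of DGL other than inequality (3.2) holds.

## 5 Conclusion

The consistency and normality theorems of [7] hold as stated only because their hypotheses are inconsistent, and normality fails if separation is replaced by uniqueness. Under Assumptions 3.1–3.5, the intended limit law follows from bounds on the sample Jacobian and one projection. The cubic growth condition is sharp for well conditioned models as a class. Particular models may allow faster growth, and we do not claim that the other assumptions are the weakest possible.

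## A Lemmas

Under Assumption 3.2, $\sqrt q\,A\|F\|$ is an integrable bound for $\|D(F^\intercal\theta)F^\intercal\|$, so $J$ is the derivative of $M$. We also use the identity $\mathbb P_nA^2\|F^\intercal v\|^2=v^\intercal\widehat Qv$ repeatedly.

**Lemma A.1.** *Under Assumptions 3.1 and 3.2:*

1. *$\widehat J$ is Lipschitz with constant $\sqrt q\,\|\widehat Q\|$, and $J$ is Lipschitz with constant $\sqrt q\,\kappa_n$.*
2. *$\|J(\theta_0)-G\|\le\sqrt{q\kappa_n}\,\tau_n$ and $\mathbb E\|\widehat J(\theta_0)-J(\theta_0)\|^2\le qd\kappa_n/n$.*
3. *$\mathbb E\|\widehat M(\theta_0)-\mathbb P_nm_0\|^2\le\|M(\theta_0)\|^2+q\tau_n^2/n$.*

*Proof.* Let $v$ be a unit vector.

1. By the Cauchy–Schwarz inequality,
$$\|(\widehat J(\theta)-\widehat J(\theta'))v\|\le\sqrt q\,\mathbb P_n\big[A\|F^\intercal(\theta-\theta')\|\cdot A\|F^\intercal v\|\big]\le\sqrt q\,\|\widehat Q\|\,\|\theta-\theta'\|.$$
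Taking expectations gives the claim for $J$.

2. Since $\|F^\intercal\theta_0-t_0\|=|\gamma_k(Z)|$,
$$\|(J(\theta_0)-G)v\|\le\sqrt q\,\mathbb E\big[A|\gamma_k(Z)|\cdot A\|F^\intercal v\|\big]\le\sqrt{q\kappa_n}\,\tau_n.$$
By independence,
$$\mathbb E\|\widehat J(\theta_0)-J(\theta_0)\|_F^2\le\frac qn\,\mathbb E[A^2\|F\|_F^2]=\frac qn\,\mathbb E\operatorname{tr}\widehat Q\le\frac{qd\kappa_n}n.$$

3. The vector $m(F^\intercal\theta_0)-m_0$ has mean $M(\theta_0)$ and norm at most $\sqrt q\,A|\gamma_k(Z)|$. Split the mean square of its sample average into squared mean and variance. □

The next lemma uses two textbook facts.

- **Nets** [14, Sections 4.2 and 4.4]. A subset of a ball of radius $R$ in $\mathbb R^j$ contains an $\varepsilon$-net of itself with at most $(1+2R/\varepsilon)^j$ points. If $\lambda$ and $v$ range over $1/4$-nets of the unit spheres, then $\|H\|\le2\max|\lambda^\intercal Hv|$ for every matrix $H$.
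- **Finite maxima.** For i.i.d. data and square integrable $h_1,\dots,h_N$,
$$\mathbb E\max_j|(\mathbb P_n-\mathbb E)h_j|\le2\sqrt{2\log(2N)/n}\ \,\mathbb E\max_j(\mathbb P_nh_j^2)^{1/2}.$$
This is symmetrization [13, Lemma 2.3.1] followed by the bound on a maximum of sub-Gaussian variables [4, Section 2.5].

**Lemma A.2.** *Under Assumptions 3.1 and 3.2, if $\kappa_n\le n$, then*
$$\eta_n:=\sup_{\theta\in\Theta_n}\|\widehat J(\theta)-J(\theta)\|=O_P\big(q\sqrt{\kappa_n\log n/n}\big).$$

*Proof.* Let $\theta$ range over a $1/n$-net of $\Theta_n$, and let $\lambda$ and $v$ range over $1/4$-nets of the unit spheres of $\mathbb R^q$ and $\mathbb R^d$. This gives $N\le9^{q+d}(1+2n^{3/2})^d$ functions $h=\lambda^\intercal D(F^\intercal\theta)F^\intercal v$, so $\log(2N)=O(q\log n)$. Each satisfies $\mathbb P_nh^2\le q\|\widehat Q\|$. The two facts and Lemma A.1(1) give
$$\mathbb E\eta_n\le4\sqrt{2q\kappa_n\log(2N)/n}+2\sqrt q\,\kappa_n/n.$$
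The last term is at most $2\sqrt{q\kappa_n/n}$. □

## B Proofs of the main results

**Proof of Theorem 3.1.** (i) Fix $n$ and $\delta$. The measure $\pi(z)\,dz$ has no atoms, so there are sets $S_j$ with $0<\pi(S_j)\to0$. Put $f_j=g+\delta\,\pi(S_j)^{-1/2}1_{S_j}$, so that $\|f_j-g\|=\delta$. By (1.1), (D3), the Cauchy–Schwarz inequality and (D1),
$$q^{-1}\|\mathbb E\,m(V,\alpha^\intercal X,f_j(Z))\|^2\le\frac{\delta^2}{\pi(S_j)}\big(\mathbb E[A_01_{S_j}(Z)]\big)^2\le C\delta^2\,\mathbb E[A_0^21_{S_j}(Z)].$$
The right side tends to zero, because $A_0^2$ is integrable and $P(Z\in S_j)\to0$.

(ii) Let $\xi=X/\|X\|$, with $\xi=0$ when $X=0$, and let $e_j$ be the $j$th coordinate vector. Since $\sum_j\xi_j^2\le1$, some $j\le p$ has $\mathbb E[A_0^2\xi_j^2]\le\mathbb E[A_0^2]/p$. For every realization,
$$(\alpha+\delta e_j)^\intercal X=(\alpha+\delta\xi_j\xi)^\intercal X.$$
Applying (D3) realization by realization therefore gives
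$$q^{-1/2}\|M(\alpha+\delta e_j,\beta)\|\le\mathbb E\big[A_0(\delta|\xi_j|+|\gamma_k(Z)|)\big]\le(\mathbb EA_0^2)^{1/2}\big(\delta/\sqrt p+\sqrt C\,\|\gamma_k\|\big).$$
The point $(\alpha+\delta e_j,\beta)$ is admissible in the restricted infimum. Squaring finishes the proof. □

**Proof of Theorem 3.2.** The growth condition implies $\kappa_n\le n$ for large $n$. By Lemma A.2, it also implies $\eta_n\le\sigma_n/2$ w.p.a.1. On that event, $\widehat M-M$ is $(\sigma_n/2)$-Lipschitz on the convex set $\Theta_n$. Assumption 3.3 and the inequality $\|\widehat M(\widehat\theta)\|\le\|\widehat M(\theta_0)\|$ then give
$$\tfrac12\sigma_n\|\widehat\theta-\theta_0\|\le\|\widehat M(\widehat\theta)-\widehat M(\theta_0)\|\le2\|\widehat M(\theta_0)\|.\tag{B.1}$$
Since $\mathbb E\|\mathbb P_nm_0\|^2=O(q/n)$, Lemma A.1(3) yields
$$\|\widehat M(\theta_0)\|=O_P\big(\sqrt{q/n}+\|M(\theta_0)\|\big).\tag{B.2}$$
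Combine (B.1), (B.2) and (2.1). □

**Proof of Theorem 3.3.** Put $\Delta=\widehat\theta-\theta_0$ and $\omega_n=q^{3/2}\kappa_n/(\sqrt n\,\sigma_n^2)$. Assumption 3.4(a) says that $\omega_n\to0$. In particular $q^3=o(n)$, and
$$\frac{q^2\kappa_n\log n}{n\sigma_n^2}=\omega_n\sqrt{q/n}\,\log n\to0.$$
Thus (B.1) and (B.2) apply. With Assumption 3.4(b), they give
$$\|\widehat M(\theta_0)\|=O_P(\sqrt{q/n}),\qquad \|\Delta\|=O_P(\sigma_n^{-1}\sqrt{q/n})=o_P(1).$$

*Step 1: the Jacobian.* By Lemma A.1(1), on the segment from $\theta_0$ to $\widehat\theta$,
$$\|\widehat J(\theta)-G\|\le\zeta_n:=\|\widehat J(\theta_0)-G\|+\sqrt q\,\|\widehat Q\|\,\|\Delta\|.$$
Lemma A.1(2), together with $d\le q$ and $\sigma_n\le1\le\kappa_n$, gives
$$\sqrt q\,\zeta_n/\sigma_n=O_P\big(\omega_n+q\sqrt{\kappa_n}\,\tau_n/\sigma_n\big)=o_P(1).$$
Letting $\theta\to\theta_0$ in Assumption 3.3 shows that $\|J(\theta_0)v\|\ge\sigma_n\|v\|$ for all $v$. Since $\|J(\theta_0)-G\|=o(\sigma_n)$, the least singular value of $G$ is eventually at least $\sigma_n/2$. Hence $G^\intercal G$ is invertible and $\|G(G^\intercal G)^{-1}\|\le2/\sigma_n$. By Assumption 3.4(c), $\Sigma_n$ is invertible too.

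*Step 2: the projection.* W.p.a.1, $\widehat\theta$ is interior to $\Theta_n$, so $\widehat J(\widehat\theta)^\intercal\widehat M(\widehat\theta)=0$. Let $\Pi=G(G^\intercal G)^{-1}G^\intercal$, an orthogonal projection. Then we have the exact identity
$$G\Delta+\Pi\widehat M(\theta_0)=\Pi\big[\widehat M(\theta_0)+G\Delta-\widehat M(\widehat\theta)\big]+G(G^\intercal G)^{-1}\big[G-\widehat J(\widehat\theta)\big]^\intercal\widehat M(\widehat\theta).$$
The first term on the right has norm at most $\zeta_n\|\Delta\|$, by the mean value inequality. The second has norm at most $2\zeta_n\|\widehat M(\theta_0)\|/\sigma_n$. By (B.1),
$$\|G\Delta+\Pi\widehat M(\theta_0)\|\le6\,\zeta_n\|\widehat M(\theta_0)\|/\sigma_n=o_P(n^{-1/2}).\tag{B.3}$$

*Step 3: the limit.* By definition,
$$\Lambda_nG=\Sigma_n^{-1}\Gamma_n,\qquad \Lambda_n\Pi=\Lambda_n,\qquad \Lambda_n\Xi_n\Lambda_n^\intercal=I_{r+s}.$$
The last identity and Assumption 3.4(c) give $\|\Lambda_n\|=O(1)$. Lemma A.1(3) and Assumption 3.4(b) give $\|\widehat M(\theta_0)-\mathbb P_nm_0\|=o_P(n^{-1/2})$. Multiplying the vector in (B.3) by $\sqrt n\,\Lambda_n$, we obtain
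$$\sqrt n\,\Sigma_n^{-1}\Gamma_n\Delta=-\sqrt n\,\mathbb P_n\Lambda_nm_0+o_P(1)\xrightarrow{d}N(0,I_{r+s}),$$
by Assumption 3.5(a) and the Lindeberg–Feller theorem. Finally,
$$\begin{pmatrix}\mathscr L\widehat\alpha-\mathscr L\alpha\\ \mathscr F(\widehat g)-\mathscr F(g)\end{pmatrix}=\Gamma_n\Delta+\begin{pmatrix}0\\ \mathscr R(\widehat g)-\mathscr F'(g)\gamma_k\end{pmatrix}.$$
After multiplication by $\sqrt n\,\Sigma_n^{-1}$, the last term is $o_P(1)$ by Assumption 3.5(b), (c) and Theorem 3.2. □

**Proof of Proposition 4.1.** (i) Put $\mu(f)=\sqrt k\,\mathbb E\psi(f(Z))$. The population moments at $(\mathbf a,f)$ have the three blocks
$$-\mathbf a+\mu(f)e_1,\qquad -\mathbb E[f(Z)\Phi_k(Z)],\qquad \mu(f).\tag{B.4}$$
As $\psi>0$ away from zero, they vanish only at $(0,0)$. Since $\psi(0)=\psi'(0)=0$, we have $G^\intercal=-(I_d,\,0)$ and $\Xi_n=I_q$. Hence $\Sigma_n^2=\Gamma_n\Gamma_n^\intercal=I_2$.

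Conditions (D1) and (D4) hold because $f_Z=\pi=1$, $\gamma_k=0$, $\psi$ is smooth and $k^2=o(n)$. Next, $\|X\|^2=p$, $\|\Phi_k(z)\|^2\le2k$ and $|\psi'|,|\psi''|\le1$. So, at every $t$,
$$\|\partial_um\|^2=p,\qquad \|\partial_wm\|^2\le4k,\qquad \|\partial_w^2m\|^2\le2k,\qquad \partial_u^2m=\partial_u\partial_wm=0.\tag{B.5}$$
These bounds give (D5) with constant envelopes. They also give (D3) with $A_0=2$, because $\|\partial_um\|\,\|X\|=p\le\sqrt q$.

(ii) By (B.5), Assumption 3.2 holds with $A=2$ and $\tau_n=0$, and (3.4) gives $\kappa_n=O(1)$. By (B.4), with $\mu=\mu(\mathbf b^\intercal\Phi_k)$,
$$\|M(\theta)\|^2=\|\mathbf a-\mu e_1\|^2+\|\mathbf b\|^2+\mu^2\ge\|\theta\|^2/2.$$
This is Assumption 3.3. The remaining claims hold because $M(\theta_0)=0$, $\mathscr F$ is linear, the coordinates of $m_0$ have bounded fourth moments, and $q^3/n\to c$.

(iii) Let $S_X=\mathbb P_nXX^\intercal$ and $S_\Phi=\mathbb P_n\Phi_k\Phi_k^\intercal$. Their mean squared Frobenius distances from the identity are $O(k^2/n)=o(1)$, so both are invertible w.p.a.1. Define
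$$\widetilde{\mathbf b}=S_\Phi^{-1}\mathbb P_nY\Phi_k,\qquad \widehat\mu(\mathbf b)=\sqrt k\,\mathbb P_n\psi(\mathbf b^\intercal\Phi_k),\qquad \mathbf a^*(\mathbf b)=S_X^{-1}\big(\mathbb P_nYX+\widehat\mu(\mathbf b)e_1\big).$$
The three blocks of $\widehat M(\mathbf a,\mathbf b)$ are
$$S_X(\mathbf a^*(\mathbf b)-\mathbf a),\qquad S_\Phi(\widetilde{\mathbf b}-\mathbf b),\qquad \mathbb P_nY^*+\widehat\mu(\mathbf b).$$

Consider any random $\mathbf b$ with $n\|\mathbf b\|^2/k\to_P1$. Then $\sup_z|\mathbf b^\intercal\Phi_k(z)|=O_P(k/\sqrt n)=o_P(1)$. Since $\psi(w)/w^2\to1/2$ as $w\to0$,
$$\sqrt n\,\widehat\mu(\mathbf b)=\tfrac12\sqrt{nk}\;\mathbf b^\intercal S_\Phi\mathbf b\,(1+o_P(1))\to_P\sqrt c/2.\tag{B.6}$$
It follows also that $(\mathbf a^*(\mathbf b),\mathbf b)$ has norm $o_P(1)$, so it lies in $\Theta_n$ w.p.a.1.

Given the $Z_i$, the variable $n\widetilde{\mathbf b}^\intercal S_\Phi\widetilde{\mathbf b}$ is $\chi^2_k$. The preceding paragraph therefore applies to $\widetilde{\mathbf b}$. Comparison with the feasible point $(\mathbf a^*(\widetilde{\mathbf b}),\widetilde{\mathbf b})$ gives $\|\widehat M(\widehat\theta)\|=O_P(n^{-1/2})$. The second block then gives
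$$\|\widehat\beta-\widetilde{\mathbf b}\|=O_P(n^{-1/2})=o_P(\sqrt{k/n}),$$
so the same paragraph applies to $\widehat\beta$.

The vector $\mathbf a$ enters only the first block, and $(\mathbf a^*(\widehat\beta),\widehat\beta)$ is feasible. Therefore $\widehat\alpha=\mathbf a^*(\widehat\beta)$ w.p.a.1, and
$$\sqrt n\,\widehat\alpha_1=\sqrt n\,e_1^\intercal S_X^{-1}\mathbb P_nYX+\sqrt n\,\widehat\mu(\widehat\beta)\,e_1^\intercal S_X^{-1}e_1.$$
Given the $X_i$, the first term is centered normal with variance $e_1^\intercal S_X^{-1}e_1\to_P1$. The second converges in probability to $\sqrt c/2$ by (B.6). □
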